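# Pairs of quasi-concave functions on meet-semilattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one quasi-concave function on a meet-semilattice of subsets of an $n$-element set, the minimal elements (nulls) of the upper level sets form a chain of at most $n$ sets. We ask what replaces this chain when two functions are considered together. We characterize the antichains of nulls and prove that their maximum size is exactly the Moon–Moser number, which is $3^{n/3}$ when $3$ divides $n$. The worst-case number of all nulls, and of Pareto optimal values, is $\Theta(3^{n/3})$. This order is reached by the minimum weighted degrees in a two-layer network with weights of $O(n\log n)$ bits.

Given linkage functions and a closure procedure, the sum of two quasi-concave functions can be maximized with $O(n^2 3^{n/3})$ calls to them. On the family of all subsets, $\Omega(3^{n/3})$ evaluations of black-box linkage functions are necessary. For $d$ functions, the base of the worst-case exponential growth lies between $2-O(\log d/d)$ and $2-1/d$.

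*Keywords:* Core decomposition; Monotone linkage function; Moon–Moser bound; Pareto front; Quasi-concave function; Semilattice

## 1. Introduction

A set function on a finite set $E$ may take exponentially many values and still be easy to maximize. An example is provided by the minima of monotone linkage functions, which go back to Mullat [12]. Kempner and Muchnik [8] proved that on a meet-semilattice these are exactly the quasi-concave functions. Every upper level set of such a function has a least element, called its null. The nulls form a chain, and a greedy algorithm finds all of them.

A second function appears in [8, Section 4] in the role of a constraint: a function $F$ is maximized subject to $\widehat F>\alpha$, where $\widehat F$ is also quasi-concave. The threshold $\alpha$ is fixed there. In this paper we let it vary. How many nulls can two quasi-concave functions have together, and how large can their Pareto front be?

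Such pairs are common in network analysis, where the complements of nulls are called cores. Cerinšek and Batagelj [1] define cores of a two-mode network by two monotone vertex properties. They show that the feasible pairs of thresholds are bounded by a staircase, but do not bound its number of steps. Cores with one degree threshold for each layer of a network are studied in [2,5]. With $d$ unweighted layers there are at most $n^d$ cores, where $n=|E|$. Charikar, Naamad and Wu [2] use this to maximize the sum of the minimum degrees in polynomial time for fixed $d$. The argument depends on the functions having few values. For an arbitrary pair of quasi-concave functions we know of no earlier nontrivial bound.

The answer turns out to be governed by the number that Moon and Moser [10] obtained for the maximal independent sets of a graph. Our upper bound contains their bound, and its refinement to sets of a given size by Nielsen [13], as special cases. It covers more families than theirs, including extremal families that come from no graph.

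Section 2 collects the definitions and two lemmas. In Section 3 we characterize the antichains of nulls of two functions and count the nulls. Section 4 shows that weighted networks attain the bounds, and that maximizing the sum of the minimum degrees is NP-hard for two layers with weights written in binary. Section 5 gives an algorithm for the Pareto front and a lower bound on the number of linkage evaluations. Section 6 treats more than two functions.

## 2. Preliminaries

Let $\mathcal S\subseteq 2^E$ be a *semilattice*, that is, a family closed under intersection. Assume that $\mathcal S^\circ=\mathcal S-\{E\}$ is non-empty. The *closure* $\tau(X)$ is the least member of $\mathcal S$ containing $X$, or $E$ if there is no such member.

A function $F:\mathcal S^\circ\to\mathbf R$ is *quasi-concave* if $F(X\cap Y)\ge\min\{F(X),F(Y)\}$ for all $X,Y\in\mathcal S^\circ$. A function $\pi:E\times2^E\to\mathbf R$ is a *monotone linkage function* if $\pi(x,X)\ge\pi(x,Y)$ whenever $X\subseteq Y$. By [8, Theorem 1], $F$ is quasi-concave if and only if there is a monotone linkage function $\pi$ with

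$$F(X)=\min_{x\in E-X}\pi(x,X)\qquad\text{for all }X\in\mathcal S^\circ. \tag{1}$$

Let $F_1,\dots,F_d$ be quasi-concave, with linkage functions $\pi_1,\dots,\pi_d$. Write $\mathbf F=(F_1,\dots,F_d)$, and compare vectors coordinatewise. For $u\in\mathbf R^d$ the upper level set

$$\mathcal L(u)=\{X\in\mathcal S^\circ:\mathbf F(X)\ge u\}$$

is closed under intersection. If it is non-empty, its least element $K(u)$ is called a *null*. Nulls are always counted as distinct sets.

The *Pareto front* is the set of maximal vectors among the values of $\mathbf F$. If $u$ belongs to the front, then $\mathbf F(K(u))=u$, and we call $K(u)$ a *Pareto null*. Thus the points of the front correspond one-to-one to the Pareto nulls.

For $X\in\mathcal S^\circ$, let $p_c(X)\in E-X$ be an element attaining the minimum in (1) for $F_c$. The following lemma is the observation behind the greedy algorithms of [8,12].

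**Lemma 1.** *Let $X,A\in\mathcal S^\circ$ and $X\subsetneq A$.*

(i) *If $F_c(A)>F_c(X)$, then $p_c(X)\in A$.*

(ii) *If $A$ is a null, then $F_c(A)>F_c(X)$ for some $c$.*

**Proof.** If $p=p_c(X)\notin A$, then $F_c(A)\le\pi_c(p,A)\le\pi_c(p,X)=F_c(X)$. This proves (i). If $A=K(u)$, then $X\notin\mathcal L(u)$, so $F_c(X)<u_c\le F_c(A)$ for some $c$. □

It will be convenient to describe nulls by their complements. For a family $\mathcal B$ and a set $U\subseteq E$, put $\mathcal B[U]=\{B\in\mathcal B:B\subseteq U\}$. Given positive functions $f_1,\dots,f_d$ on $\mathcal B$, define

$$\pi_c(x,X)=\max\{f_c(B):x\in B\in\mathcal B[E-X]\}, \tag{2}$$

where an empty maximum is $0$. This is a variant of the construction in [8, Theorem 1]. Each $\pi_c$ is a monotone linkage function, so it defines a quasi-concave function $F_c$ on $\mathcal S=2^E$.

**Lemma 2.** *Let $\mathcal B$ be an antichain of non-empty sets. Suppose that for every $B\in\mathcal B$ and every $U\supsetneq B$ there are an index $c$ and an element $x\in U$ such that*

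$$f_c(B')<f_c(B)\qquad\text{whenever }x\in B'\in\mathcal B[U]. \tag{3}$$

*Then, for the functions defined by (2), the set $E-B$ is a Pareto null for every $B\in\mathcal B$.*

**Proof.** Put $u=(f_1(B),\dots,f_d(B))$. Since $\mathcal B[B]=\{B\}$, we have $\mathbf F(E-B)=u$. Hence $U=E-K(u)$ contains $B$. If $U\ne B$, then (3) gives $F_c(K(u))\le\pi_c(x,K(u))<u_c$, a contradiction. So $K(u)=E-B$.

If $E-B\subsetneq X\subsetneq E$, then $\mathcal B[E-X]$ is empty and $\mathbf F(X)=0$. Therefore $\mathcal L(u)=\{E-B\}$, and $u$ belongs to the front. □

## 3. Nulls of two quasi-concave functions

In Sections 3–5 we take $d=2$.

Let $\mathcal B$ be an antichain of non-empty subsets of $E$. An ordering $B_1,\dots,B_N$ of $\mathcal B$ is *separating* if for every $U$ with $|\mathcal B[U]|\ge2$ there are distinct $a,b\in U$ such that

$$a\in B_i\subseteq U\ \text{ and }\ b\in B_j\subseteq U\quad\text{imply}\quad i<j. \tag{4}$$

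In particular, no member of $\mathcal B[U]$ contains both $a$ and $b$.

**Theorem 3.** *For an antichain $\mathcal B$ of non-empty subsets of $E$, the following are equivalent:*

(i) *the sets $E-B$, $B\in\mathcal B$, are nulls of a pair of quasi-concave functions on some semilattice $\mathcal S\subseteq 2^E$;*

(ii) *$\mathcal B$ has a separating ordering;*

(iii) *the sets $E-B$, $B\in\mathcal B$, are Pareto nulls of a pair of quasi-concave functions on $2^E$.*

**Proof.** Assume (i), and order $\mathcal B$ by non-decreasing values of $F_1(E-B)$. Let $|\mathcal B[U]|\ge2$ and $X=\tau(E-U)$. For every $B\in\mathcal B[U]$, the null $E-B$ contains $X$. The inclusion is proper, because there are at least two such nulls and they are incomparable.

Put $a=p_1(X)$ and $b=p_2(X)$. Both lie in $U$. Let $B\in\mathcal B[U]$. If $a\in B$, then $F_1(E-B)\le F_1(X)$ by Lemma 1(i). If $b\in B$, then likewise $F_2(E-B)\le F_2(X)$, and Lemma 1(ii) gives $F_1(E-B)>F_1(X)$. This proves (4). If $a=b$, then no member of $\mathcal B[U]$ contains $a$, and we may replace $b$ by any other element of $U$. Thus (ii) holds.

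Assume (ii), and put $f_1(B_i)=i$ and $f_2(B_i)=N+1-i$. We verify (3) for $B=B_i$ and $U\supsetneq B$. If $\mathcal B[U]=\{B\}$, any $x\in U-B$ will do. Otherwise take $a,b$ as in (4). If all members of $\mathcal B[U]$ containing $a$ have indices less than $i$, take $c=1$ and $x=a$. If not, then all members of $\mathcal B[U]$ containing $b$ have indices greater than $i$, and we take $c=2$ and $x=b$. Lemma 2 gives (iii).

Finally, (iii) implies (i). □

**Proposition 4.** *The maximal independent sets of any graph on $E$ have a separating ordering.*

**Proof.** Order the vertices. Order the family $\mathcal B$ of maximal independent sets lexicographically by characteristic vectors, with $0$ before $1$. Let $|\mathcal B[U]|\ge2$, and let $b$ be the first vertex on which the members of $\mathcal B[U]$ do not all agree. Some member of $\mathcal B[U]$ omits $b$, so by maximality it contains a neighbor $a$ of $b$. Every member of $\mathcal B[U]$ containing $a$ omits $b$, and therefore precedes every member of $\mathcal B[U]$ containing $b$. □

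Let $g(n,k)$ be the largest product of $k$ positive integers with sum $n$. It is attained when the factors differ by at most one. The *Moon–Moser number* is $g(n)=\max_k g(n,k)$. For $n\ge2$,

$$g(n)=\begin{cases}3^{n/3},& n\equiv0\pmod 3,\\ 4\cdot3^{(n-4)/3},& n\equiv1\pmod 3,\\ 2\cdot3^{(n-2)/3},& n\equiv2\pmod 3.\end{cases}$$

In particular, $g(n)>0.9\cdot3^{n/3}$ for $n\ge 2$.

We now prove the main theorem. The proof uses the weight-shifting method of Zykov [14] and of Motzkin and Straus [11].

**Theorem 5.** *Let $F_1,F_2$ be quasi-concave functions on a semilattice $\mathcal S\subseteq2^E$, and let $n=|E|$. Then:*

(i) *for $1\le k\le n$, at most $g(n,k)$ nulls $A$ satisfy $|E-A|=k$;*

(ii) *every antichain of nulls has at most $g(n)$ members;*

(iii) *there are fewer than $14\cdot3^{n/3}$ nulls, and hence fewer than $14\cdot3^{n/3}$ points in the Pareto front.*

*For all $n$ and $k$, each of the bounds (i) and (ii) is attained by Pareto nulls of a suitable pair of functions on $2^E$.*

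**Proof.** Let $\mathcal B$ be the family of complements of a non-empty antichain of nulls. For a vector $w$ of non-negative integers with $\sum_{x\in E}w_x=n$, put

$$Q(w)=\sum_{B\in\mathcal B}\ \prod_{x\in B}w_x .$$

Among the maximizers of $Q$, choose one whose support $U$ is as small as possible. Then $Q(w)\ge Q(1,\dots,1)=|\mathcal B|>0$, so $\mathcal B[U]$ is non-empty.

Suppose that $|\mathcal B[U]|\ge2$. By Theorem 3, there are distinct $a,b\in U$ that lie together in no member of $\mathcal B[U]$. With the other coordinates fixed, $Q$ therefore has the form $\alpha w_a+\beta w_b+\gamma$. Move all the weight of $a$ and $b$ to the one with the larger coefficient, choosing either in case of a tie. This does not decrease $Q$ and it reduces the support, a contradiction.

Hence $\mathcal B[U]$ consists of a single set $B$, and

$$|\mathcal B|\le Q(w)=\prod_{x\in B}w_x\le g(n,|B|).$$

This proves (i) and (ii).

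For (iii), note that every positive integer $s$ satisfies $s\le2(3/2)^{s-2}$ and $s\le3(4/3)^{s-3}$. Multiplying over the $k$ factors gives two estimates that also occur in Eppstein's work [3]:

$$g(n,k)\le3^{n/3}(8/9)^{k-n/3},\qquad g(n,k)\le3^{n/3}(64/81)^{n/3-k}.$$

Use the first for $k\ge n/3$ and the second for $k<n/3$. Then

$$\sum_{k=1}^n g(n,k)\le\left(9+\frac{81}{17}\right)3^{n/3}<14\cdot3^{n/3}.$$

For sharpness, take a disjoint union of $k$ complete graphs of nearly equal orders. It has $g(n,k)$ maximal independent sets, all of size $k$. By Proposition 4 and Theorem 3, their complements are Pareto nulls. □

Together with Proposition 4, parts (i) and (ii) give the bounds of Nielsen [13] and of Moon and Moser [10]. The following example shows that graphs do not account for all extremal families.

Let $E=\{1,2,3\}\cup E'$, where $E'$ consists of six further elements. Choose three partitions of $E'$ into two triples, not all the same. Let $\mathcal B_i$ consist of the nine sets $\{i,x,y\}$ with $x,y$ in different triples of the $i$th partition. By Proposition 4, each $\mathcal B_i$ has a separating ordering. List $\mathcal B_1,\mathcal B_2,\mathcal B_3$ in turn. The resulting ordering is separating: if $U$ contains members of both $\mathcal B_i$ and $\mathcal B_j$ with $i<j$, take $a=i$ and $b=j$. It has $27=g(9)$ terms.

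Now choose $x,y$ in one triple of the $i$th partition and in different triples of another partition. Any two of $i,x,y$ lie in a common member of the family, but no member contains all three. This is impossible for the maximal independent sets of a graph.

A semilattice is often given by its irreducible elements, for instance by the attributes of a data table [8, Section 4]. Their number may replace $n$ in the bound.

**Corollary 6.** *Suppose that every member of $\mathcal S^\circ$ is the intersection of a non-empty subfamily of $M_1,\dots,M_m\in\mathcal S^\circ$. Then two quasi-concave functions on $\mathcal S$ have fewer than $14\cdot3^{\min\{n,m\}/3}$ nulls.*

**Proof.** For $I\subsetneq\{1,\dots,m\}$, put $\varphi(I)=\bigcap_{i\notin I}M_i$. The map $\varphi$ is onto $\mathcal S^\circ$ and preserves intersections. So the functions $F_c\circ\varphi$ are quasi-concave, and $\varphi$ maps their null at $u$ to $K(u)$. Apply Theorem 5(iii) to both pairs of functions. □

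## 4. Weighted networks

The functions in (2) are tailored to a given family. In this section we show that one of the most familiar linkage functions is already extremal.

A *two-layer network* is a pair $\omega_1,\omega_2$ of non-negative weightings of the edges of the complete graph on $E$. Take $\mathcal S=2^E$ and

$$\pi_c(x,X)=\sum_{y\in E-X,\ y\ne x}\omega_c(x,y).$$

Then $F_c(E-U)$ is the minimum weighted degree of the subgraph induced by $U$ in layer $c$. The complement of $K(u)$ is the $(u_1,u_2)$-core.

**Theorem 7.** *For $2\le k\le n$ there is a two-layer network on $n$ vertices, with integer weights of $O(n\log n)$ bits, that has $g(n,k)$ Pareto nulls whose complements have size $k$. In particular, for $n\ge4$ the Pareto front of such a network can have at least $g(n)$ points.*

**Proof.** Partition $E$ into blocks $E_1,\dots,E_k$ with $\prod_i|E_i|=g(n,k)$. Choose bijections $r_1,r_2:E\to\{1,\dots,n\}$ that give larger numbers to earlier blocks and that order each block in opposite ways. Put $\lambda_c(x)=(2n)^{r_c(x)}$. Edges inside a block have weight $0$. For $x\in E_i$ and $y\in E_j$ with $i<j$, put

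$$\omega_c(x,y)=\begin{cases}\lambda_c(x)+\lambda_c(y),&(i,j)=(k-1,k),\\ \lambda_c(x)&\text{otherwise.}\end{cases}$$

Let $B=\{b_1,\dots,b_k\}$ with $b_i\in E_i$, and put $t_c=\sum_i\lambda_c(b_i)$. We show that $E-B$ is a Pareto null.

Inside $B$, the vertices $b_{k-1}$ and $b_k$ have degree $t_c$ in layer $c$. For $i\le k-2$, the degree of $b_i$ is

$$\sum_{j<i}\lambda_c(b_j)+(k-i)\lambda_c(b_i)\ge t_c,$$

since $\sum_{j>i}\lambda_c(b_j)<\lambda_c(b_i)$. Thus $\mathbf F(E-B)=t$, where $t=(t_1,t_2)$, and $U=E-K(t)$ contains $B$.

Suppose that $U\ne B$. Let $E_i$ be the first block containing a vertex $x\in U-B$, and choose $c$ with $r_c(x)<r_c(b_i)$. In layer $c$, the edges from $x$ to the vertices of $U$ in earlier blocks have total weight at most $\sum_{j<i}\lambda_c(b_j)+\lambda_c(x)$. There are at most $n-2$ vertices in later blocks, and each contributes at most $2\lambda_c(x)$. So the degree of $x$ in $U$ is less than

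$$\sum_{j<i}\lambda_c(b_j)+2n\lambda_c(x)\le\sum_{j\le i}\lambda_c(b_j)\le t_c,$$

a contradiction. Hence $K(t)=E-B$.

Finally, let $\emptyset\ne V\subsetneq B$. The vertex of $V$ with the largest index has degree at most $\sum_{y\in V}\lambda_c(y)<t_c$ in $V$. Therefore $\mathcal L(t)=\{E-B\}$, and $t$ belongs to the front. For $n\ge4$, the value $g(n)$ is attained at some $k\ge2$. □

In this network, $E-B$ is the only maximizer of $F_1$ subject to $F_2>t_2-1$. So the solution of the constrained problem of [8] can take $g(n)$ different values as the threshold varies.

A similar network shows that the polynomial algorithm of [2] for a fixed number of unweighted layers has no weighted counterpart, unless P = NP.

**Theorem 8.** *Maximizing $F_1+F_2$ for a two-layer network with integer weights written in binary is NP-hard.*

**Proof.** We reduce from the NP-complete Partition problem [7]: given positive integers $s_1,\dots,s_q$ with sum $\sigma$, decide whether some of them sum to $\sigma/2$.

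Take blocks $E_i=\{x_i,y_i\}$ for $i\le q$, and $E_{q+1}=\{z,z'\}$. Put $n=2q+2$, $R=2n+2\sigma$, $h_i=R^{2(q-i)+1}$, and

$$\lambda_1(x_i)=\lambda_2(y_i)=h_i,\qquad\lambda_1(y_i)=\lambda_2(x_i)=Rh_i.$$

In layer $c$, join each $v\in E_i$, $i\le q$, to every vertex of the later blocks with weight $\lambda_c(v)$. In layer 1, add $s_i$ to the weights of $x_iz$ and $y_iz'$, and give $zz'$ the weight $\sigma+1$. All other weights are $0$. The weights have polynomial length.

Write $W_i=\sum_{j<i}(R+1)h_j$ and $W=W_{q+1}$. For non-empty $U$, let $D(U)=F_1(E-U)+F_2(E-U)$.

Suppose first that $|U\cap E_i|\ne1$ for some $i\le q$, and take the least such $i$. If $E_i\subseteq U$, the degree of $x_i$ in layer 1 and the degree of $y_i$ in layer 2 give

$$D(U)\le W_i+2nh_i+\sigma\le W.$$

If $U\cap E_i=\emptyset$, the two degrees of a vertex in the last block met by $U$ give

$$D(U)\le W_i+2\sum_{i<j\le q}(R+1)h_j+2\sigma+1\le W_i+h_i+R\le W.$$

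Now let $U\cap E_i=\{b_i\}$ for all $i\le q$, and put $t_c=\sum_i\lambda_c(b_i)$. Then $t_1+t_2=W$. If $U$ contains neither $z$ nor $z'$, the degrees of $b_q$ give $D(U)\le W$. If $U$ contains exactly one of them, the degrees of that vertex give $D(U)\le W+\sigma$.

It remains to consider $z,z'\in U$. Let $\sigma'$ be the sum of those $s_i$ for which $b_i=x_i$. In layer 1, the degrees of $z$ and $z'$ are $t_1+\sigma+1+\sigma'$ and $t_1+\sigma+1+(\sigma-\sigma')$. In layer 2, both degrees are $t_2$. Since $\sum_{j>i}\lambda_c(b_j)\le h_i\le\lambda_c(b_i)$, every $b_i$ has degree at least $t_c+\lambda_c(b_i)\ge t_c+R$ in layer $c$. Hence

$$D(U)=W+\sigma+1+\min\{\sigma',\sigma-\sigma'\}.$$

So the maximum of $D$ is at least $W+\sigma+1+\sigma/2$ exactly when the Partition instance has a solution. □

## 5. Maximization of two quasi-concave functions

We return to an arbitrary semilattice. As in [8], assume that a closure can be computed in time $T$ and a value of a linkage function in time $P$.

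The first algorithm maximizes $F_1$ subject to $F_2>\alpha$. It merges the Chain Algorithm and the Level-Set Algorithm of [8] into one pass. The second is the standard sweep over the constraint [6].

**The Constrained Algorithm $(\alpha)$.**

1. Set $A=\tau(\emptyset)$ and $A^*=\text{none}$
2. While $A\ne E$ do
   - 2.1 If $F_2(A)\le\alpha$, set $x=p_2(A)$
   - 2.2 Otherwise set $x=p_1(A)$, and if $A^*=\text{none}$ or $F_1(A)>F_1(A^*)$, set $A^*=A$
   - 2.3 Set $A=\tau(A\cup\{x\})$
3. Return $A^*$.

**The Front Algorithm.**

1. Set $\alpha=-\infty$
2. While the Constrained Algorithm $(\alpha)$ returns a set $A$ do
   - 2.1 Output $A$
   - 2.2 Set $\alpha=F_2(A)$.

**Theorem 9.** *The Front Algorithm outputs distinct nulls, among them all Pareto nulls, and spends $O(n(T+Pn))$ time on each. Hence, for every function $\Phi$ that is non-decreasing in both arguments, $\Phi(F_1,F_2)$ can be maximized with $O(n^23^{n/3})$ linkage evaluations, $O(n3^{n/3})$ closures and $O(3^{n/3})$ evaluations of $\Phi$.*

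**Proof.** Let $\Omega=\{X\in\mathcal S^\circ:F_2(X)>\alpha\}$. If $\Omega$ is empty, the Constrained Algorithm returns none. Otherwise the maximizers of $F_1$ on $\Omega$ are closed under intersection. Let $H$ be the least of them. Every member of $\mathcal L(\mathbf F(H))$ is such a maximizer, so $H=K(\mathbf F(H))$ is a null.

Initially $A\subseteq H$. Suppose that $A\subsetneq H$. If $A\notin\Omega$, then $F_2(H)>F_2(A)$. If $A\in\Omega$, then $F_1(H)>F_1(A)$. In both cases Lemma 1(i) gives $x\in H$, so the next value of $A$ is still contained in $H$. The algorithm therefore reaches $H$, records it, and never replaces it. It makes at most $n$ iterations, each with at most $2n$ linkage evaluations and one closure.

Let $A_1,\dots,A_r$ be the outputs of the Front Algorithm. Put $\alpha_0=-\infty$ and $\alpha_i=F_2(A_i)$. The numbers $\alpha_i$ increase strictly, so the outputs are distinct. By Theorem 5, $r<14\cdot3^{n/3}$.

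Every $X\in\mathcal S^\circ$ satisfies $\alpha_{i-1}<F_2(X)\le\alpha_i$ for some $i$, and then $\mathbf F(A_i)\ge\mathbf F(X)$. Thus some output maximizes $\Phi(F_1,F_2)$. If $X$ is a Pareto null, then $\mathbf F(A_i)=\mathbf F(X)$, and so $A_i=K(\mathbf F(A_i))=X$. □

Up to the factor $n^2$, the number of evaluations cannot be reduced, even for the sum.

**Theorem 10.** *Let $\mathcal S=2^E$, and let $\pi_1,\pi_2$ be accessible only through evaluations. Suppose that a randomized algorithm, on every such input, makes at most $q$ evaluations and returns a maximizer of $F_1+F_2$ with probability at least $2/3$. Then $q\ge\frac23g(n)-1$.*

**Proof.** Take an antichain $\mathcal B$ with a separating ordering $B_1,\dots,B_N$, where $N=g(n)$. For $0\le j\le N$, define input $j$ by (2), with

$$f_1(B_i)=\begin{cases}2i+1,&i=j,\\2i,&i\ne j,\end{cases}\qquad f_2(B_i)=2(N+1-i).$$

At $E-B_i$, the sum $F_1+F_2$ equals $2N+3$ if $i=j$, and $2N+2$ otherwise.

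Consider a non-empty set $U\notin\mathcal B$. If some element of $U$ lies in no member of $\mathcal B[U]$, both functions vanish at $E-U$. Otherwise $|\mathcal B[U]|\ge2$, and we take $a,b$ as in (4). Let $B_i$ be the last member of $\mathcal B[U]$ containing $a$, and let $B_l$ be the first one containing $b$. Then $i<l$, and

$$F_1(E-U)+F_2(E-U)\le(2i+1)+2(N+1-l)\le2N+1.$$

So for $j\ge1$, the unique maximizer of input $j$ is $E-B_j$.

An evaluation gives different answers on inputs $0$ and $j$ for at most one $j$. Indeed, it must be an evaluation of $\pi_1$, and $j$ must be the largest index occurring in (2). Fix the random choices of the algorithm and run it on input $0$. On all but at most $q$ of the inputs $1,\dots,N$, it receives the same answers and returns the same set. That set is correct for at most one of them. Hence the algorithm succeeds on at most $q+1$ of these inputs. Averaging over the random choices gives $q+1\ge2N/3$. □

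## 6. More than two functions

For every fixed $d$, the nulls remain an exponentially small part of $2^E$. The upper bound below is obtained by the counting argument of Fomin, Gaspers, Lokshtanov and Saurabh [4]. The lower bound uses the block family familiar from the study of minimal transversals of hypergraphs (see [9] for $d=3$). What has to be shown is that $d$ functions suffice to realize this family.

**Theorem 11.** *Let $d\ge2$. Any $d$ quasi-concave functions on a semilattice $\mathcal S\subseteq2^E$ have at most $n(2-1/d)^n$ nulls. If $2d-1$ divides $n$, there are $d$ quasi-concave functions on $2^E$ with at least*

$$\binom{2d-1}{d-1}^{n/(2d-1)}$$

*Pareto nulls.*

**Proof.** We claim that every $X\subseteq E$ is contained in at most $d^j$ nulls of size $|X|+j$. This is clear for $j=0$. Let $j\ge1$, and suppose that there is such a null. If $\tau(X)\ne X$, all these nulls contain a fixed element of $\tau(X)-X$. If $\tau(X)=X$, each of them contains one of $p_1(X),\dots,p_d(X)$, by Lemma 1. The claim follows by induction on $j$.

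Let $N_s$ be the number of nulls of size $s$, and put $z=1-1/d$. By the binomial theorem and the claim,

$$N_s=\sum_{\substack{A\text{ null}\\|A|=s}}\ \sum_{X\subseteq A}z^{|X|}d^{-(s-|X|)}\le\sum_{X\subseteq E}z^{|X|}=(2-1/d)^n .$$

Summing over $0\le s<n$ gives the upper bound.

For the lower bound, partition $E$ into blocks $E_1,E_2,\dots$, each identified with $\{1,\dots,2d-1\}$. Let $\mathcal B$ consist of the sets having exactly $d-1$ elements in every block. Define the $c$th *key* of $B\in\mathcal B$ as follows. For each block, write down the elements $x_1<\dots<x_{d-1}$ of $B$ in that block, and negate every $x_j$ with $j\ne c$. Then concatenate these sequences in the order of the blocks. Let $f_c(B)$ be the position of this key in the increasing lexicographic order of all $c$th keys.

We verify (3). Given $U\supsetneq B$, let $E_i$ be the first block meeting $U-B$, and let $x$ be the least element of $(U-B)\cap E_i$. Write $B\cap E_i=\{x_1<\dots<x_{d-1}\}$, and choose $c\in\{1,\dots,d\}$ so that exactly $c-1$ of these elements are less than $x$.

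Let $x\in B'\in\mathcal B[U]$, and write $B'\cap E_i=\{x'_1<\dots<x'_{d-1}\}$. The set $B'$ agrees with $B$ on all earlier blocks. If $B'$ omits one of $x_1,\dots,x_{c-1}$, the $c$th keys first differ at a position $j<c$ of block $i$, where $-x'_j<-x_j$. Otherwise $c\le d-1$, and the keys first differ at position $c$ of block $i$, where $x'_c=x<x_c$. In both cases $f_c(B')<f_c(B)$, so Lemma 2 applies. □

Since $\binom{2d-1}{d-1}\ge2^{2d-1}/(2d)$, the base of the lower bound is $2-O(\log d/d)$.

## 7. Conclusions

Passing from one quasi-concave function to two replaces a chain of at most $n$ nulls by a family of worst-case size $\Theta(3^{n/3})$. The antichains in this family are described exactly by separating orderings, and their maximum size is the Moon–Moser number. Up to a factor $O(n^2)$, the same number is the worst-case cost, in linkage evaluations, of maximizing the sum of the two functions on $2^E$.

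Two questions remain open. Theorem 5 is exact for each cardinality and for antichains, but it determines the total number of nulls only up to a constant factor. Also, for $d\ge3$ the bounds of Theorem 11 do not meet. At $d=2$ its lower bound has the correct base, $3^{1/3}$. It would be interesting to know whether $10^{1/5}$ is the correct base for three functions, and whether the factor $\log d$ is necessary for large $d$.
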